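# Maximum edge-disjoint paths in planar graphs with large capacities: the integrality gap tends to one

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the maximum edge-disjoint path problem in undirected graphs whose edge capacities are all at least $K$. For planar graphs and unit profits, Séguin-Charbonneau and Shepherd proved that the natural LP relaxation has a constant integrality gap once $K\ge2$. We prove that this gap is $1+O(\sqrt{\log K/K})$, whatever the size of the graph and the number of demands. More generally, suppose that the graph is given with an embedding in an orientable surface of genus $g$, and that the profits lie in $[1,W]$. Then a randomized polytime algorithm finds a feasible routing whose expected profit is a $1-O(\sqrt{\log((g+1)KW)/K})$ fraction of the LP optimum. For unit profits, capacities of order $\epsilon^{-2}\log((g+1)/\epsilon)$ therefore give a $(1-\epsilon)$-approximation, where Raghavan–Thompson rounding asks for $\epsilon^{-2}\log n$.

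**Keywords** Edge-disjoint paths · Integrality gap · Randomized rounding · Planar graphs

**Mathematics Subject Classification** 90C27 · 68W25

## 1 Introduction

An instance of the maximum edge-disjoint path problem (MEDP) consists of an undirected $n$-node graph $G$ with positive integer capacities $u(e)$, and a multiset of node pairs $s_1t_1,\dots,s_kt_k$ called *demands*. A *routing* selects some demands and joins each of them by one path. Its *load* on an edge $e$ is the number of paths containing $e$, and it is *feasible* if this never exceeds $u(e)$. Demand $i$ has a profit $w_i$, equal to 1 unless stated otherwise, and we seek a feasible routing of maximum profit. We write LP-OPT for the value of the multiflow relaxation, which is (1) in Sect. 3.

The quality of this relaxation depends on the minimum capacity $K$. For $K=1$ the gap is $\Omega(\sqrt n)$ in planar graphs [15], and the planar problem is hard to approximate [11]. Chekuri, Khanna and Shepherd [7,8] showed that the planar gap is $O(\log n)$ for $K=2$ and constant for $K=4$. Séguin-Charbonneau and Shepherd [23] then obtained a constant for $K=2$. The algorithms of [8,23] discard a constant fraction of the flow at several points, however large the capacities are.

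At the other extreme, the randomized rounding of Raghavan and Thompson [22] retains a $1-\epsilon$ fraction of LP-OPT in any graph, provided that $K=\Omega(\epsilon^{-2}\log n)$. In general graphs the gap is unbounded for each fixed $K$ [1]. This leaves a basic question between the two regimes. In a planar network, does a sufficiently large *constant* capacity make the relaxation nearly exact? We show that it does.

**Theorem 1.1** *There is an absolute constant $C$ with the following property. Let $G$ be given with an embedding in an orientable surface of genus $g$. Suppose that all capacities are at least $K\ge 2$ and all profits lie in $[1,W]$. Then a randomized polytime algorithm returns a feasible routing of expected profit at least*
$$\Big(1-C\sqrt{\tfrac{\ln((g+1)KW)}{K}}\Big)\,\text{LP-OPT}.$$
*For planar graphs with unit profits, the integrality gap is $1+O(\sqrt{\log K/K})$.*

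In the last sentence, the finitely many $K$ for which the displayed bound is weak are covered by [23]. Theorem 1.1 is a consequence of the following rounding theorem.

**Theorem 1.2** *There is an absolute constant $C$ with the following property. Let $G$ be connected and given with an embedding in an orientable surface of genus $g$. Let $0<\epsilon\le\frac12$, and suppose that all capacities are at least $K\ge C\epsilon^{-2}\ln(1/\epsilon)$. Given a solution of (1) with total flow $F=\sum_ix_i$, a randomized polytime algorithm returns a routing with load at most $(1+\epsilon)u(e)$ on every edge. It routes demand $i$ with some probability $\pi_i\le x_i$, where*
$$\sum_i(x_i-\pi_i)\le (F+g+1)\,e^{-\epsilon^2K/C}.$$

For example, take any planar instance with unit profits, multiply its capacities by $\lfloor 2c/3\rfloor$, and set $\epsilon=\frac12$. For every sufficiently large constant $c$ we obtain a congestion $c$ routing of a $1-e^{-\Omega(c)}$ fraction of LP-OPT.

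The closest result we know of concerns trees. There Könemann, Parekh and Pritchard [19] obtain the ratio $1+O(1/K)$ for arbitrary profits. To our knowledge, no bound that tends to 1 independently of $n$ was known for planar graphs. Some polynomial dependence on $1/K$ is necessary: a three-leaf star with odd capacity $K$ and $K$ demands between each two leaves has gap $3K/(3K-1)$.

For genus $g\geq1$, Chekuri, Naves and Shepherd [10] proved a gap of $O(g\log^2(g+1))$ with congestion 3. In general graphs the gap is polylogarithmic with congestion 2 [12]. Constant factors are known for outerplanar graphs with arbitrary profits [20], and under topological restrictions on the demands [9,16]. Our demands are unrestricted. Our bound does depend on $W$, so we do not settle the question about arbitrary profits raised in [23].

OVERVIEW OF THE APPROACH

Random rounding overloads some edges, and a long path is likely to meet one of them. We therefore do not use the sampled paths themselves. We first cluster the endpoints of the demands, as in [7,8]. We then cut the surface open along a short dual subgraph that reaches every cluster. This gives a disc, and from each sampled path we keep only the approximate places where it crosses the boundary. As in [8,23], the Okamura–Seymour Theorem supplies the actual paths, provided that the cut condition holds. Cut graphs and portals are familiar from distance problems [3,5,13].

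It remains to protect all cuts of the disc while giving up very little flow. Cuts correspond to pairs of boundary points, and their capacities form a metric $d$. We show that a few linear tests control how the rounding error of a cut changes when one of its ends moves between two given points. These changes add up along a path. Hence it suffices to test the edges of a sparse spanner of $d$. Even a *constant* stretch preserves the cuts to within $1+O(\epsilon)$, because the stretch multiplies only the error. The expected flow lost to the tests is then proportional to the number of clusters plus the genus, and exponentially small in $\epsilon^2K$.

The argument fails when the surface has long thin necks. We replace each of these by a single edge, and afterwards restore it using spare capacity on concentric cycles, a device also used in [18].

Section 2 contains two stand-alone tools. Sections 3 and 4 prepare the instance, Sect. 5 treats instances without necks, and Sect. 6 completes the proofs.

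## 2 Tests and spanners

### 2.1 Rounding subject to tests

Suppose that each demand has finitely many paths $P$, with values $f_P\geq 0$ that sum to at most 1. A *test* consists of coefficients $0\le\phi_P\le\mu$, a bound $M\ge\sum_P\phi_Pf_P$, and an accuracy $\delta\in(0,1]$. Its *strength* is $\nu=\delta^2M/\mu$. The next lemma uses Beck's idea [2] of freezing the variables of a constraint that is in danger.

**Lemma 2.1** *Given tests of strength at least 768, a randomized polytime procedure declares some paths chosen and some others skipped, with at most one chosen path per demand. Put $\xi_P=1$ for chosen paths, $\xi_P=f_P$ for skipped paths, and $\xi_P=0$ otherwise. Then:*

1. *every test always satisfies $|\sum_P\phi_P(\xi_P-f_P)|\le\delta M$;*
2. *$\Pr[P\text{ is chosen}]=f_P\Pr[P\text{ is not skipped}]$;*
3. *the expected total value of the skipped paths is $O\big(\sum_{\rm tests}(M/\mu)e^{-\nu/768}\big)$.*

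*Proof* For each test and each $j\ge0$, let *class* $j$ consist of the paths with $b_j/2<\phi_P\le b_j$, where $b_j=2^{-j}\mu$. We process the demands in turn. The *error* of a class is the sum of $\phi_P(\xi_P-f_P)$ over its processed paths. The class *closes* when the absolute value of its error reaches $T_j=2^{-j/4}\delta M/16$.

When a demand is processed, we skip those of its paths that lie in a closed class. We choose at most one of the others, taking $P$ with probability $f_P$. This gives the second claim.

The error of a class changes by at most $b_j$ in a step, and does not change after the class closes. The total error of a test is thus at most $\sum_j(T_j+b_j)\le0.4\delta M+2\mu\le\delta M$.

The error of class $j$ is a martingale with total conditional variance at most $b_jM$. Freedman's inequality [14] says that a martingale starting at 0, with increments at most $b$ and total conditional variance at most $V$, ever reaches $T$ with probability at most $\exp(-T^2/(2V+2bT/3))$. So the class closes with probability at most
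$$2\exp\big(-T_j^2/(3b_jM)\big)=2\exp(-2^{j/2}\nu/768).$$
Its paths have total value at most $2^{j+1}M/\mu$. Summing over $j$ gives the third claim. □

### 2.2 Spanners for circular metrics

A metric $d$ on a cyclically ordered set is *Kalmanson* if
$$d(o,v)+d(p,q)\ge d(o,q)+d(p,v)$$
whenever $o,p,v,q$ occur in this cyclic order. A graph on the set has *stretch* $\alpha$ if every two points $p,q$ are joined in it by a path of $d$-length at most $\alpha d(p,q)$.

For the planar metrics that we need, the next lemma also follows, with other constants, from Steiner point removal [4]. We give a direct proof, using distance bands as in [17] and clusters of a minimum spanning tree as in [6].

**Lemma 2.2** *A Kalmanson metric on $N$ points has a graph of stretch 130 with at most $9N$ edges, and one can be found in polytime.*

*Proof* Start with a minimum spanning tree $T$. For each power of two $r$, consider the forest of edges of $T$ of length at most $r$. In every component of total length $L\ge r$, choose a maximal set of *centres* at pairwise tree distance more than $r$. It has at most $2L/r$ members, since balls of radius $r/2$ around distinct centres are disjoint. The number of centres over all scales is at most
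$$\sum_{e\in T}\ \sum_{r\ge d(e)}2d(e)/r\le4N.$$

Fix $r$ and put $b=3r$. List the centres of this scale in cyclic order, starting from some centre $o$. For $i\ge0$, *band* $i$ consists of the centres $v$ with $ib\le d(o,v)<(i+2)b$. Scan each band in order. Its first point is the first *leader*. Join every later point to the current leader, and make it the new leader if that edge is longer than $6b$. Every centre is in at most two bands, so at most $8N$ edges are added over all scales.

Suppose that $r/2<d(p,q)\le r$. Then $p,q$ lie in one component at scale $r$. If its length is less than $r$, the tree path suffices. Otherwise they are within tree distance $r$ of centres $p',q'$ with $d(p',q')\le b$. These lie in a common band, say with $p'$ first. For every $v$ between them in that band,
$$d(p',v)\le d(o,v)-d(o,q')+d(p',q')\le3b.$$
So at most one new leader appears after $p'$ and up to $q'$. Passing through at most two leaders, we get from $p'$ to $q'$ with length at most $6b+9b+6b$. The resulting $pq$-path has length at most $65r\le130\,d(p,q)$. □

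## 3 The LP relaxation and preprocessing

Let $\mathcal P_i$ be the set of simple $s_it_i$-paths. The relaxation is
$$\max\sum_iw_ix_i\quad\text{s.t.}\quad x_i=\sum_{P\in\mathcal P_i}f_P\le1\ \ \forall i,\qquad\sum_{P\ni e}f_P\le u(e)\ \ \forall e,\qquad f\ge0.\tag{1}$$
It can be solved in polytime, and we may assume that $f$ has polynomially many paths. Each path carries the label of its demand. Whenever an operation turns paths into walks, we shorten them to paths again.

We now work towards Theorem 1.2. We assume that $K$ is an integer, that $\epsilon$ is below a small absolute constant, and that $\epsilon^2K\ge C\ln(1/\epsilon)$. We aim for load $(1+O(\epsilon))u(e)$ and rescale $\epsilon$ at the end. All hidden constants are absolute. Put
$$h=\lceil\epsilon K\rceil,\qquad\theta=\epsilon/100,\qquad\kappa=\epsilon\theta.$$

If $K>k$ the theorem is trivial. Otherwise we may reduce all capacities to at most $k$. We delete loops. We may also assume that all faces are discs, since the rotation system of the embedding defines such a surface, of genus at most $g$.

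### 3.1 Clustering

Give each of the two *ends* of demand $i$ the weight $x_i$. The following is the spanning tree clustering of [7,8].

**Lemma 3.1** *The ends can be partitioned into $\tau\le 2F/h+1$ clusters, each of weight less than $2h$, so that the clusters are spanned by edge-disjoint trees.*

*Proof* Root a spanning tree and work upwards from the leaves. The *items* at a node are the ends located there, and one remainder of weight less than $h$ from each child. While the items have total weight at least $h$, remove a minimal set of items of weight at least $h$ and make it a cluster. Pass what is left to the parent as a single remainder. The remainder at the root is the last cluster.

The tree of a cluster joins its ends to the node where it was formed. A tree edge is used only by the remainder passed along it, and that remainder goes into one cluster. □

Attach a new leaf, called a *terminal*, to the tree of each cluster by an edge of capacity $K$. Extend every flow path through the trees to the terminals of its two ends. If these coincide, the path becomes trivial. We increase each original capacity by $2h$, so that the flow remains feasible.

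### 3.2 Capacities and degrees

Replace each edge by parallel edges with the same total capacity, each having an integer capacity in $[K,2K)$.

Next we apply a standard degree reduction (cf. [7]). Replace each node of degree $D\ge5$ by $2D$ concentric cycles of capacity $K$. Extend each incident edge by a radial path of the same capacity that meets all these cycles. Less than $DK$ flow passes through the node, and we spread it evenly over the cycles. Contracting these grids and merging parallel edges maps routings back.

From now on $G$ has maximum degree 4, capacities in $[K,2K)$, and $\tau\le F+1$ terminals. Every flow path joins terminals.

## 4 Cutting the surface open

Let $G^*$ be the dual of $G$ without its terminal edges. We identify faces with dual nodes. The length of a dual edge is the capacity of the edge it crosses, and $\operatorname{dist}$ is the resulting distance. We draw each terminal at the dual node of its face, and call that node *marked*.

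A *cut graph* is a connected subgraph $\Gamma$ of $G^*$ that contains all marked nodes and whose complement in the surface is an open disc. For example, one may take the duals of all edges outside a spanning tree. We always prune unmarked leaves.

The *joints* of $\Gamma$ are its marked nodes and its nodes of degree other than 2. They divide $\Gamma$ into paths called *legs*, and both ends of a leg may be the same joint. By Euler's formula there are $O(\tau+g)$ legs. For nodes $z,z'$ of a leg, $|zz'|$ is their distance along the leg. The *depth* $\operatorname{dep}(z)$ is the distance along the leg to its nearer end. Joints have depth 0.

**Lemma 4.1** *In polytime we can find a cut graph with the following property. If $z$ is interior to a leg $\gamma$ and $z'$ is any node of $\Gamma$, then either $\operatorname{dist}(z,z')\ge\operatorname{dep}(z)$, or $z'$ is interior to $\gamma$ and $\operatorname{dist}(z,z')=|zz'|$.*

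*Proof* Let $Q$ be a dual path from an interior node $y$ of a leg $\gamma$ to another node $y'$ of $\Gamma$, meeting $\Gamma$ only at its ends. It divides the disc into two faces. The boundary of the disc traverses $\gamma$ twice, in opposite directions.

If $y'$ is interior to $\gamma$, then the part of $\gamma$ between $y$ and $y'$ has different faces on its two sides. Otherwise the same is true of the part between $y$ and one end of $\gamma$. Exchanging that part for $Q$ gives another cut graph. We make such exchanges while they shorten $\Gamma$. They can be found by shortest path computations, and the length of $\Gamma$ is a polynomially bounded integer.

At termination, every such $Q$ has length at least $|yy'|$ in the first case, and at least $\operatorname{dep}(y)$ in the second. The same bounds hold for an edge of $\gamma$.

Now split a shortest $zz'$-path at its nodes on $\Gamma$. If all of them are interior to $\gamma$, its length is at least $|zz'|$, and hence equal to it. Otherwise let $y$ be the node just before the first one that is not. The length is then at least $|zy|+\operatorname{dep}(y)\ge\operatorname{dep}(z)$. □

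### 4.1 Properties of the disc

Cutting the surface along $\Gamma$ turns $G$ into a connected plane graph $H$ in a closed disc. An edge that crosses $\Gamma$ becomes two half-edges, each with the full capacity and each ending in a leaf on the boundary. These leaves and the terminals are the *ports*. The boundary arcs between consecutive ports are the *gaps*.

Every gap belongs to a node of $\Gamma$ and inherits its depth. Each leg has a left and a right *side* on the boundary, and an interior node $z$ has exactly two gaps $z^L,z^R$. Gaps belonging to joints are *corners*.

For gaps $p,q$, let $d(p,q)$ be the least total capacity crossed by a curve in the disc that joins them and avoids the nodes of $H$. By planar duality, this is the minimum capacity of a cut of $H$ separating the two arcs of ports determined by $p,q$.

The metric $d$ is Kalmanson, because curves joining interleaved pairs must meet. It is at least the distance in $G^*$ between the corresponding nodes. Along one side of a leg it is at most the distance along the leg.

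The *width* of an interior node is $\operatorname{wid}(z)=d(z^L,z^R)\ge K$. We call $z$ a *neck* if $\operatorname{wid}(z)<\theta\operatorname{dep}(z)$.

Later we modify the graph and declare some further nodes to be joints. Legs, depths and corners then refer to the enlarged set of joints. An instance is *tame* if it has the following three properties.

**Property 1** *There are $O(\tau+g)$ legs. All capacities are at least $K$, and those on legs with two or more edges are less than $2K$.*

**Property 2** *Let $p$ be a gap of an interior node $z$, and let $q$ be any gap. Either $d(p,q)\ge\operatorname{dep}(z)$, or $q$ belongs to an interior node $z'$ of the same leg and $d(p,q)\ge|zz'|$.*

**Property 3** *There are no necks.*

Our instance has the first two properties. They survive the addition of $O(1)$ joints per leg: if $z'$ is not interior to the new leg of $z$, then $|zz'|$ is at least the new depth of $z$.

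## 5 The algorithm for tame instances

Throughout this section the instance is tame. In Phase 1 we choose demands, together with the approximate places where they cross $\Gamma$. In Phase 2 we find their paths.

### 5.1 Okamura–Seymour

**Theorem 5.1** (Okamura–Seymour [21]) *Consider a plane graph with integer capacities, and unit demands whose ends lie on the outer face. Suppose that the capacity of every cut is at least the number of demands it separates. Suppose also that, at every node, the incident capacity plus the number of demand ends is even. Then all demands have a feasible integral routing, which can be found in polytime.*

In a connected graph the parity condition can be met by adding 1 to the capacities on a $T$-join, as in [23]. It is also enough to check the cuts with both sides connected. In $H$, such a cut divides the ports into two arcs. So we need only compare the demands separated by two gaps $p,q$ with $d(p,q)$.

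### 5.2 Phase 1: choosing itineraries

BLOCKS. We partition each leg into subpaths called *blocks*, and write $u(I)$ for the length of a block $I$. Start with the whole leg. While some block has at least two edges and $u(I)>\kappa\operatorname{dep}(z)$ for one of its nodes $z$, split it into two blocks whose numbers of edges differ by at most one. For every node $z$ of a final block $I$,
$$u(I)\le\kappa\operatorname{dep}(z)\ \text{ if $I$ has at least two edges},\qquad\operatorname{dep}(z)\le12u(I)/\kappa.\tag{2}$$

The second inequality is clear if $I$ is a whole leg. Otherwise its parent has length at most $6u(I)$ and contains a node of depth less than $6u(I)/\kappa$, which gives the bound. It follows that each leg has at most $48/\kappa$ blocks with length in any range $[M,2M)$.

A *slot* is a terminal, or the set of ports on one side of a block. The gaps between slots are *portals*. All corners are portals.

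ITINERARIES. The cut graph divides a flow path $P$ into segments that join ports of $H$. Replace each segment by a *chord*, namely the pair of slots containing its ends. Consecutive chords end and begin on opposite sides of a block, which we call a *crossing* of that block.

If some block is crossed twice, delete the chords between the two crossings. If the chord before them now ends in the slot where the chord after them begins, merge these two chords into one. Repeat until each block is crossed at most once. The result is the *itinerary* of $P$. A trivial path has an empty itinerary.

For portals $p,q$, let $n_P(p,q)$ be the number of chords of the itinerary that they separate. Deleting and merging chords cannot increase this number. Initially, each separated segment uses an edge of a minimum cut between $p$ and $q$, and $P$ uses every edge of $H$ at most once. Hence
$$\sum_Pf_P\,n_P(p,q)\le d(p,q),\qquad n_P(p,q)\le d(p,q)/K.\tag{3}$$

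LINKS. A *link* is a pair of portals $p,q$ with parameters $M,\mu,\delta$ such that $\sum_Pf_Pn_P(p,q)\le M$ and $n_P(p,q)\le\mu$. We use three kinds.

1. *Block links.* For each side of each block $I$, take the two portals that bound it. Set $M=u(I)$, $\mu=1$ and $\delta=\epsilon(K/u(I))^{1/4}$.
2. *Spanner links.* Take the edges given by Lemma 2.2 for the metric $d$ on the corners.
3. *Cross links.* Put $S=12K/(\kappa\theta^4)$. Take $z^Lz^R$ for every block end $z$ with $0<\operatorname{dep}(z)<S$. In each half of each leg, also take $z^Lz^R$ for one block end of minimum width among those of depth at least $S$, if there are any.

For the last two kinds we set $M=d(p,q)$, $\mu=M/K$ and $\delta=\epsilon$, which is valid by (3). There are $O((\tau+g)\epsilon^{-6})$ links of these two kinds. By (2), a block containing a node of depth at least $S$ has length at least $K/\theta^4$, and so has $\delta\le\epsilon\theta$.

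TESTS. Fix a link $pq$. For a portal $v$, let $N_P(v)$ count the chords of $P$ that separate $q$ from both $p$ and $v$. A chord separating $p$ from $q$ has one end in each of the two arcs between them. So as $v$ moves from $q$ to $p$ along either arc, $N_P(v)$ increases from 0 to $n_P(p,q)$. Moreover,
$$n_P(q,v)-n_P(p,v)=2N_P(v)-N_P(p).\tag{4}$$

For each of the two arcs and each integer $i$, consider the portals $v$ on the arc for which $\sum_Pf_PN_P(v)$ lies in $[i\delta M,(i+1)\delta M)$. For the first and the last of these, create a test with coefficients $N_P(v)$ and the parameters of the link. This gives $O(1/\delta)$ tests per link, including one for $v=p$.

Finally, create a test for each cluster. Its coefficient $\phi_P$ is the number of ends that the demand of $P$ has in the cluster, and its parameters are $M=2h$, $\mu=2$, $\delta=1$.

Every test has strength at least $\epsilon^2K$. Phase 1 applies Lemma 2.1 to these tests.

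**Proposition 5.2** *The expected value of the skipped paths is $O((\tau+g)\epsilon^{-7}Ke^{-\epsilon^2K/768})$. In every outcome:*

1. *each cluster contains at most $4h$ ends of chosen demands;*
2. *each block $I$ is crossed by at most $(1+\epsilon)u(I)$ chosen itineraries;*
3. *any two portals $p,q$ separate at most $(1+O(\epsilon))d(p,q)$ chords of chosen itineraries.*

*Proof* The cluster tests, and the tests of spanner and cross links, have $M/\mu\le K$. There are $O((\tau+g)\epsilon^{-7})$ of them, so their contribution to the skipped value is within the stated bound.

A block with $2^jK\le u(I)<2^{j+1}K$ has $O(2^{j/4}/\epsilon)$ tests, each of strength at least $2^{j/2}\epsilon^2K$. The blocks of one leg thus contribute
$$O\Big(\frac1\kappa\sum_{j\ge0}\frac{2^{j/4}}\epsilon\,2^jK\,e^{-2^{j/2}\epsilon^2K/768}\Big)=O\big(\epsilon^{-3}Ke^{-\epsilon^2K/768}\big).$$
This proves the bound on the skipped value.

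The vector $\xi$ dominates the indicator vector of the chosen paths. So claims 1 and 2 follow directly from the cluster and block tests.

For claim 3, define
$$\Delta(p,q)=\sum_P(\xi_P-f_P)\,n_P(p,q),\qquad D(p,q)=\max_v|\Delta(p,v)-\Delta(q,v)|,$$
where $v$ ranges over the portals. Then $D$ satisfies the triangle inequality. Taking $v=q$ shows that $|\Delta(p,q)|\le D(p,q)$. By (3), it suffices to prove that
$$D(p,q)=O(\epsilon)\,d(p,q)\quad\text{for all portals }p,q.\tag{5}$$

First let $pq$ be a link. Any portal $v$ lies between two tested portals whose fractional counts are in the same range as its own. By monotonicity, $|\sum_P(\xi_P-f_P)N_P(v)|\le2\delta M$. So (4) gives $D(p,q)\le5\delta M$.

Adding over block links, two portals on the same side of a leg are at $D$-distance at most $5\epsilon$ times their distance along the leg. Adding over spanner links, any two corners satisfy $D\le650\epsilon\,d$.

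Now let $p,q$ be arbitrary portals, and write $d=d(p,q)$. Suppose first that both have depth at most $d$. Move each along its side to the nearer corner. Each move has $D$-length at most $5\epsilon d$, and the two corners are at $d$-distance at most $3d$. This gives (5).

Otherwise we may assume that $p=z^L$ and $d<\operatorname{dep}(z)$. By Property 2, $q$ belongs to a node $z'$ of the same leg with $|zz'|\le d$. If $q=z'^L$ we are done. If $q=z'^R$, then $\operatorname{wid}(z)\le2d$ and $D(z^R,q)\le5\epsilon d$. It remains to show that $D(z^L,z^R)=O(\epsilon)\operatorname{wid}(z)$.

If $\operatorname{dep}(z)<S$, this pair is a cross link. Otherwise, let $y$ be the block end of depth at least $S$ whose cross link was chosen in the same half of the leg. Then $\operatorname{wid}(y)\le\operatorname{wid}(z)$, and Property 3 gives
$$|zy|\le\max\{\operatorname{dep}(z),\operatorname{dep}(y)\}\le\operatorname{wid}(z)/\theta.$$
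All blocks between $z$ and $y$ have accuracy at most $\epsilon\theta$. Going along the left side to $y^L$, across to $y^R$, and back along the right side, we get
$$D(z^L,z^R)\le10\epsilon\theta|zy|+5\epsilon\operatorname{wid}(y)\le15\epsilon\operatorname{wid}(z).\qquad\square$$

### 5.3 Phase 2: routing the itineraries

**Proposition 5.3** *The chosen demands can be routed between their terminals, in polytime, with load at most $(1+O(\epsilon))u(e)$.*

*Proof* Assign each crossing of a block to one of its edges. By Proposition 5.2, we can do this so that an edge $e$ receives at most $\lceil(1+\epsilon)u(e)\rceil\le(1+2\epsilon)u(e)$ crossings. Every chosen chord now becomes a demand between two ports of $H$.

Let $m(p,q)$ be the number of these demands separated by the gaps $p,q$. We claim that $m(p,q)\le(1+O(\epsilon))d$, where $d=d(p,q)$.

Suppose that $p,q$ lie on the same side of a leg, at interior nodes $z,z'$ with $d\ge|zz'|$. Every separated demand has an end at a port between them. So $m(p,q)\le(1+2\epsilon)|zz'|$, and the claim holds.

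In every other case, $d\ge\theta\operatorname{dep}(p)/2$. Indeed, if $d<\operatorname{dep}(p)$, then Property 2 puts $q$ on the opposite side of the same leg, with $|zz'|\le d$. Property 3 then gives $2d\ge\operatorname{wid}(z)\ge\theta\operatorname{dep}(z)$. The same bound holds for $q$.

If $p$ is not a portal, it lies inside a block $I$ with at least two edges. By (2), $u(I)\le\kappa\operatorname{dep}(p)\le2\epsilon d$. Moving $p$ to an end of $I$ therefore changes both $m$ and $d$ by $O(\epsilon)d$. We treat $q$ in the same way, and the claim follows from Proposition 5.2.

Multiply the capacities of $H$ by $1+O(\epsilon)$, round up, and correct the parities. Theorem 5.1 now routes all the chords. A half-edge is used only by the chords that end at its port. So we can glue the half-edges together again and concatenate the paths of each itinerary. The additive increase of at most 2 is $O(\epsilon)u(e)$, since $\epsilon K\ge1$. □

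## 6 The general algorithm

The remaining ingredient is proved in Sect. 6.1.

**Lemma 6.1** *From the instance of Sect. 4 we can construct in polytime a tame instance $G'$, with the same terminals and a feasible flow with the same values $x_i$. For $1\le\rho\le2$, any routing in $G'$ with load at most $\rho$ times the capacities can be converted in polytime into a routing of the same demands in $G$ with load at most $\rho u(e)+3h+1$.*

*Proof of Theorem 1.2* Preprocess the instance, construct $G'$, and run Phases 1 and 2 on it. Lemma 6.1 returns the routing to $G$ with load $(1+O(\epsilon))u(e)$. Undo the reductions of Sect. 3.2 and remove the terminal edges. Then extend the paths through the cluster trees to the true ends of their demands.

The last step adds at most $4h$ to a load, and Sect. 3.1 added $2h$ to the capacities. Both amounts are $O(\epsilon)K$. So every load is at most $1+O(\epsilon)$ times the original capacity.

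By Lemma 2.1, $\pi_i\le x_i$, and $\sum_i(x_i-\pi_i)$ is the expected value of the skipped paths. By Proposition 5.2 this is
$$O\big((F+g+1)\,\epsilon^{-7}Ke^{-\epsilon^2K/768}\big).$$
Since $\epsilon^2K\ge C\ln(1/\epsilon)$ with $C$ large, it is at most $(F+g+1)e^{-\epsilon^2K/1000}$. Dividing $\epsilon$ by a constant and enlarging $C$ completes the proof. □

*Proof of Theorem 1.1* We treat the components separately. So assume that $G$ is connected and has a demand, whence $\text{LP-OPT}\ge1$. Put
$$\epsilon=C'\sqrt{\ln((g+1)KW)/K}$$
for a large constant $C'$. If $\epsilon>\frac14$, the bound is vacuous for a suitable $C$.

Otherwise, use the capacities $\lfloor u(e)/(1+\epsilon)\rfloor\ge(1-2\epsilon)u(e)\ge K/2$. Scale an optimal solution of (1) by $1-2\epsilon$, and apply Theorem 1.2. The resulting routing is feasible for $u$. Since $F\le\text{LP-OPT}$, the expected profit lost in the rounding is at most
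$$W(F+g+1)e^{-\epsilon^2K/(2C)}\le2W(g+1)e^{-\epsilon^2K/(2C)}\,\text{LP-OPT}\le\epsilon\,\text{LP-OPT},$$
where $C$ is the constant of Theorem 1.2. The expected profit is thus at least $(1-3\epsilon)\,\text{LP-OPT}$. □

### 6.1 Preprocessing to eliminate necks

We now prove Lemma 6.1. View a leg $\gamma$ as an interval of the real line. To each neck $z$ on it, associate the closed interval $J(z)$ with centre $z$ and radius $\operatorname{wid}(z)/\theta$. Being a neck means exactly that this interval lies in the interior of the leg.

If the intervals of the necks of $\gamma$ have a common point, declare both ends of an edge containing that point to be joints. No interval now fits inside a new leg, so no necks remain there.

Otherwise, let $z_1$ be the neck whose interval has the leftmost right end, and $z_2$ the neck whose interval has the rightmost left end. Then $J(z_1)$ lies strictly to the left of $J(z_2)$. We perform the following construction on every such leg. All distances refer to $G$ and to the cut graph of Lemma 4.1.

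RINGS. For $z\in\{z_1,z_2\}$, the *ball* of $z$ is the set of faces within distance $25\operatorname{wid}(z)/\epsilon$ of $z$. This radius is a quarter of that of $J(z)$, and so is less than $\operatorname{dep}(z)/4$. By Lemma 4.1, the balls of all the selected necks, on all legs, are pairwise disjoint. Each meets $\Gamma$ only in the interior of its own leg.

Regluing the two sides of $\gamma$ turns the disc into an annulus, and $\gamma$ runs from one end of the annulus to the other. Write $b=\operatorname{wid}(z)$. A shortest curve from $z^L$ to $z^R$ gives a closed dual walk that goes once around the annulus. It contains a simple dual cycle $\omega(z)$ that also goes around. This cycle has length at most $b$ and lies within distance $b$ of $z$.

Put $\ell=\lceil2b/h\rceil$, and consider the radii $r=b,\,b+4K,\dots,b+4K\ell$. For each $r$, the faces within distance $r$ of $z$ form a connected set in the dual, which contains $\omega(z)$. Remove these closed faces from the annulus. By cut–cycle duality, each of the two components that reach an end of the annulus is bounded by a cycle of $G$ going around it. We call these two cycles *rings*.

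A node of a ring lies on a face at distance at most $r$ and on a face at distance more than $r$. The faces around a node are at distance less than $4K$ from one another, because degrees are at most 4. So rings of different radii are node-disjoint. Also $b+4K(\ell+1)\le17b/\epsilon$, so every face touching a ring is in the ball. By Lemma 4.1, the nodes of $\gamma$ within distance $r$ of $z$ form a subpath. Hence $\gamma$ crosses each ring exactly once, at a point of $J(z)$.

The *tube* of $\gamma$ is the part of the annulus between $\omega(z_1)$ and $\omega(z_2)$. At $z_1$, we call $\ell$ of the rings outside the tube *outer rings*. The rings inside the tube are, in order of increasing radius, the *inner rings* $I_1,\dots,I_\ell$ and the *rim* $R$. At $z_2$ we likewise have outer rings, inner rings $I'_1,\dots,I'_{\ell'}$ and a rim $R'$.

The tube contains no terminal. A ball of another leg is connected, avoids both cycles $\omega(z_j)$, and contains a point outside the annulus. So it avoids the tube. It follows that different tubes are disjoint as well: the tube of $\gamma$ is connected, avoids the boundary of any other tube, and contains points of $\gamma$, which lie outside the other tube.

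THE NEW INSTANCE. Let $\lambda$ be the minimum capacity of an edge set that meets every path crossing the tube from $\omega(z_1)$ to $\omega(z_2)$. Since $H$ is connected,
$$K\le\lambda\le\min\{\operatorname{wid}(z_1),\operatorname{wid}(z_2)\}.$$

Delete everything strictly between the rims. Join $R$ to $R'$ by a new edge of capacity $\lambda$, the *bridge*, drawn between them without crossing $\gamma$. Give the rim edges a capacity larger than $k$ plus the total capacity of $G$. The deleted region becomes a single face, and $\Gamma$ remains a cut graph. Declare the ends of the two edges of $\gamma$ that cross the rims to be joints. This defines $G'$.

Property 1 holds for $G'$. A curve that starts outside the deleted regions either crosses a rim, at prohibitive cost, or costs what it did before. So Property 2 is preserved, and no width of an interior node decreases.

A neck in the first part of $\gamma$ would therefore be an old neck whose interval ends before $\gamma$ crosses $R$. That contradicts the choice of $z_1$. The last part is symmetric, and the two middle legs have no interior nodes. Hence $G'$ is tame.

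To transfer the flow, consider a maximal portion of a flow path inside the tube. If it meets the closed region between the rims, reroute it between its first and last visits to that region, using the rims and, if necessary, the bridge. The bridge is needed only when the portion crosses the whole tube. Such portions carry at most $\lambda$ flow, so the new flow is feasible.

RESTORING A TUBE. Take a routing in $G'$ with load at most $\rho$ times the capacities. We restore the tubes one at a time.

Suppose that $m$ paths use the bridge. Then $m\le\rho\lambda\le\min\{h\ell,h\ell'\}$. Deleting the bridge splits these paths into $m$ *left pieces*, each from a terminal to $R$, and $m$ *right pieces*, each from a terminal to $R'$. Every other path counts as a single piece.

*Step 1: clearing the tube.* At most $\rho\operatorname{wid}(z_1)\le h\ell$ pieces cross $\omega(z_1)$. Consider one that is not a left piece. Without the bridge, the region between an outer ring at $z_1$ and the rim $R$ can be entered only through that ring. Both ends of the piece are outside this region. So the piece meets every outer ring, and we can shortcut it along any one of them, between its first and last visits.

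We do this for all such pieces, assigning at most $h$ to each outer ring. We then do the same at $z_2$. Now only left pieces cross $\omega(z_1)$, and only right pieces cross $\omega(z_2)$.

*Step 2: crossing the tube.* Truncate the left pieces at their first visits to $I_\ell$, and the right pieces at their first visits to $I'_{\ell'}$.

Form an auxiliary network from the edges of $G$ with both ends in the tube. Give them capacities $\lceil\rho u(e)\rceil$, increased by $h$ on the inner rings. For each truncated piece, add a private copy of its remaining nodes and edges, with unit capacities. Join a source to the terminal end of every left piece, and a sink to the terminal end of every right piece, by unit edges.

We claim that this network has a flow of value $m$. A cut of capacity less than $m$ leaves some inner ring $I$ at $z_1$ uncut, and also some inner ring $I'$ at $z_2$. There are three cases.

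- If $I$ is on the sink side, the cut meets all $m$ left pieces, and these fit within the capacities together.
- If $I'$ is on the source side, the same holds for the right pieces.
- Otherwise the cut separates $I$ from $I'$. It then meets every path crossing the tube, and so has capacity at least $\rho\lambda\ge m$.

Each case is a contradiction. An integral maximum flow now gives $m$ paths $Q_1,\dots,Q_m$ that match the terminal ends of the left pieces with those of the right pieces, though possibly in the wrong way.

*Step 3: correcting the matching.* Every $Q_i$ meets all of $I_1,\dots,I_\ell$, and its first visits to them occur in this order. Write the required permutation as a product of fewer than $m\le h\ell$ transpositions. Divide these into at most $\ell$ consecutive batches of at most $h$.

Batch $j$ moves at most $2h$ demands to different paths. We carry it out on $I_j$. A demand follows its current path to that path's first node on $I_j$. It then moves along $I_j$ to the corresponding node of its new path. Each portion of each $Q_i$ is used by exactly one demand, and every demand reaches its correct terminal.

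The load inside the tube is now at most $\lceil\rho u(e)\rceil+3h$. The load on the outer rings has increased by at most $h$, and no other load has increased. The tube and its outer rings avoid the tubes and balls of all other legs. So these increases do not accumulate, and the bounds needed to restore the remaining tubes still hold. This proves Lemma 6.1. □

## 7 Conclusions

For planar MEDP with unit profits, the gap is polynomial at capacity 1, constant at capacity 2, and tends to 1 as the capacity grows. The excess over 1 lies between $\Omega(1/K)$ and $O(\sqrt{\log K/K})$, and it would be interesting to determine its order.

Theorem 1.2 bounds the total probability that is lost, but not the loss for each individual demand. A bound for individual demands would remove $W$ from Theorem 1.1. One may also ask whether all demands of a fractionally routable planar instance can be routed with load $(1+\epsilon)u(e)+O_\epsilon(1)$.

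Finally, we expect the gap to tend to 1 in every proper minor-closed class. This would be a large-capacity counterpart of the conjecture in [10]. Our proof does not handle vortices, since they prevent the use of the Okamura–Seymour Theorem.
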